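# SAGE: Meeting Times without a Transition Model in Multi-Step Off-Policy RL

Claude

*Autonomous unpublished manuscript*

## Abstract

MINT truncates a multi-step backup when coupled behavior and target states first meet. That coupling is defined through the transition kernel, so the implementation falls back on an action-level surrogate. We ask how many calls to a black-box simulator the state coupling itself costs. We propose **SAGE** (State Agreement by Gambler's-ruin Exit), which keeps the logged behavior transition and draws a coupled target state with exactly the right law. At every finite kernel, its product of excess disagreement and expected calls is asymptotically within a factor of two of a lower bound for all exact couplers. Reproducing a $K$-step trace to total variation $\varepsilon$ takes $\Theta(KB/\varepsilon)$ expected calls in the worst case for small $\varepsilon$, where $B$ bounds the number of successors of one state–action pair. Any fixed budget needs $\Omega(KB/\varepsilon^2)$ calls. Every exact sampler that sees only the two policy-induced streams can be worse than SAGE by a factor linear in the number of actions. For nonatomic dynamics, no exact coupler disagrees less often than the surrogate.

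## 1 Introduction

Multi-step off-policy methods must decide how far to follow a behavior trajectory. Retrace decides through clipped policy ratios [11]. MINT [5] runs a target chain alongside the behavior chain, couples each pair of transitions maximally, and stops when the states agree. Its implementation replaces this construction by a coin that depends only on the policy ratio. The coin cannot detect that different actions lead to the same state, and the two rules have different stopping laws.

Many environments come with a simulator that can be reset but cannot report probabilities. This suggests a question:

<p align="center"><em>How many simulator calls does it take to realize the state coupling?</em></p>

Recent work studies how to couple two unknown laws from one stream of samples of each [1]. In an MDP, the two laws are known mixtures whose components can be queried separately. We show that this changes the answer. The leading cost depends on the randomness of individual actions, even when the policies spread over far more states.

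**Contributions.** We give (i) a coupler with exact marginals that uses only sampled transitions (Section 3); (ii) a lower bound at every kernel and policy pair, which the coupler matches asymptotically within a factor of two (Theorems 4.1 and 4.2); and (iii) the worst-case cost of whole traces, with a lower bound that also covers inexact procedures (Theorem 4.3).

## 2 Preliminaries

We consider a finite MDP with known behavior and target policies $\beta,\pi$ and an unknown kernel. A *source* $j$ is a state–action pair. A *call* to $j$ returns an independent draw from its next-state law $P_j$. The *branching factor* is $B:=\max_j|\operatorname{supp}P_j|$.

### 2.1 One Coupled Step

Suppose the chains are at $s$ and $s'$. Regard $\beta(\cdot\mid s)$ and $\pi(\cdot\mid s')$ as probability vectors $(\beta_j)$ and $(\pi_j)$ on sources. Define

$$
w_j:=|\beta_j-\pi_j|,\qquad \mathcal J_\pm:=\{j:\pm(\beta_j-\pi_j)>0\},\qquad D:=\tfrac12\sum_jw_j .
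$$

Thus $D$ is the action-level total variation (TV) when $s=s'$, and $D=1$ otherwise. We assume $D>0$, since otherwise the chains can share their next state. Let $M:=|\mathcal J_+\cup\mathcal J_-|$, so that $2\le M\le2|\mathcal A|$. Put

$$
p_x:=\sum_{j\in\mathcal J_+}w_jP_j(x),\qquad q_x:=\sum_{j\in\mathcal J_-}w_jP_j(x),\qquad g_x:=\sum_j\min(\beta_j,\pi_j)P_j(x).
$$

The next-state laws are $g+p$ and $g+q$. With $\theta_x:=p_x-q_x$, their TV distance is $d:=\sum_x(\theta_x)_+\le D$. Our reference is the usual maximal coupling

$$
\Gamma^*(x,y):=\bigl(g_x+\min(p_x,q_x)\bigr)\mathbf 1\{x=y\}+\frac{(\theta_x)_+(\theta_y)_-}{d},
$$

with the last term omitted if $d=0$.

**Definition 2.1 (Exact coupler).** An exact coupler is a randomized procedure that makes calls adaptively and, for every kernel, halts almost surely with outputs $X\sim g+p$ and $Y\sim g+q$. Its number of calls is $N$, counting logged transitions. Its *excess* is $e:=\Pr(X\ne Y)-d\ge0$.

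### 2.2 Traces and Transition Noise

Start both chains at a shared state, with the first behavior action drawn from $\beta$, and apply $\Gamma^*$ at each step. As in [5], let $A_t:=\mathbf 1\{S_t^\beta\ne S_t^\pi\}$ and $T:=\inf\{t\ge1:A_t=0\}$. The *trace* with cap $K$ is $(S_t^\beta,A_t)_{1\le t\le T\wedge K}$. A procedure is *$\varepsilon$-accurate* on a class of kernels if its output law is within TV distance $\varepsilon$ of the trace law for each of them.

**Definition 2.2 (Mismatch-weighted noise).** Let $\sigma_{jx}:=\sqrt{P_j(x)(1-P_j(x))}$. For a set $\mathcal Z$ of states, define

$$
\Sigma(\mathcal Z):=\sum_{x\in\mathcal Z}\sum_jw_j\sigma_{jx},\qquad d(\mathcal Z):=\tfrac12\sum_{x\in\mathcal Z}|\theta_x|.
$$

Write $\Sigma$ for the value on all states, and $\Sigma_0$ for the value on the *tied* states $\{x:\theta_x=0\}$.

Cauchy–Schwarz gives $\Sigma_0\le\Sigma\le2D\sqrt{B-1}$.

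## 3 The SAGE Coupler

SAGE first tosses MINT's surrogate coin. If the coin reports disagreement, a random walk tests whether the logged next state is in surplus under the behavior policy. Each step of the walk concentrates its calls on the actions relevant to that state.

### 3.1 Trials and Exactness

A *design* consists of an effort $h>0$, a floor $\zeta\in(0,1]$, and scores $\eta_{jx}\in[0,1]$. Set

$$
R:=\frac{M}{D\zeta},\qquad n_{jx}:=\lceil Rw_j(\zeta+\eta_{jx})\rceil,\qquad H:=\frac hR .
$$

A *block for $x$* makes $n_{jx}$ calls to each $j\in\mathcal J_+\cup\mathcal J_-$. Substituting the observed frequencies of $x$ into $p_x,q_x$ gives independent unbiased estimates $\hat p,\hat q$. The block's *increment* is $\xi:=\hat p-\hat q$.

A *positive trial* from $(j,x)$, where $j\in\mathcal J_+$, proceeds as follows.

1. Draw a block for $x$, using $x$ as the answer to the first call to $j$.
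2. Draw $U$ uniformly from $(0,\hat p)$ and set $Z:=U-\hat q$.
3. While $0<Z<H$, add the increment of a fresh block to $Z$.

The trial *survives* if it ends with $Z\ge H$. A *negative trial* starts from $j\in\mathcal J_-$ and exchanges the roles of $\hat p$ and $\hat q$.

> **Algorithm 1: SAGE.** *Input:* a logged transition $j\sim\beta$, $X\sim P_j$.
>
> 1. With probability $\min(1,\pi_j/\beta_j)$, return $Y=X$.
> 2. Run a positive trial from $(j,X)$. If it does not survive, return $Y=X$.
> 3. Draw $j'\in\mathcal J_-$ with probability $w_{j'}/D$, draw $y\sim P_{j'}$, and run a negative trial from $(j',y)$. Repeat until a trial survives, then return $Y=y$.

Give the starting pair $(j,x)$ mass $w_jP_j(x)$. Under this weighting, let $a_x$ and $b_x$ be the surviving masses of the positive and negative trials for $x$. Let $L_x^\pm$ be their weighted expected numbers of loop iterations. Finally, put

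$$
e_x:=\min(a_x,b_x),\qquad v_x^\pm:=\sum_{j\in\mathcal J_\pm}\frac{w_j\sigma_{jx}^2}{\zeta+\eta_{jx}}.
$$

**Lemma 3.1 (Balance, length, and excess).** For every design, kernel, and state $x$:

**(i) Balance.** $a_x-b_x=\theta_x$.

**(ii) Length.** $L_x^++L_x^-\le H$.

**(iii) Excess.** We have $e_x\le\exp(-4|\theta_x|\zeta h)$ and

$$
e_x\le\frac{\min(p_x,q_x)}{2h}\left(\frac{v_x^+}{p_x}+\frac{v_x^-}{q_x}\right)\le\frac{v_x^++v_x^-}{2h}. \tag{1}
$$

The middle term is read as zero if $\min(p_x,q_x)=0$.

The proof, in Appendix A.1, reverses the walk in time. Balance is what makes the target marginal exact.

**Proposition 3.2 (Exactness and cost).** For every design, SAGE is an exact coupler. With $\bar e:=\sum_xe_x$, its output law $\Gamma$ satisfies $e\le\bar e$ and $\mathrm{TV}(\Gamma,\Gamma^*)\le2\bar e$. Moreover,

$$
\mathbb E N\le\frac{11M}{\zeta}+h\Bigl(\sum_{j,x}w_j\eta_{jx}+3DMB\zeta\Bigr). \tag{2}
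$$

### 3.2 Choosing the Design

The scores come from an independent *pilot* of $\ell$ calls to each of the $M$ sources. Let $\hat\sigma_{jx}$ and $\hat\theta_x$ be its plug-in estimates. We use three designs.

| Design | Floor $\zeta$ | Score $\eta_{jx}$ |
|---|---|---|
| Noise | $\ell^{-1/2}$ | $\hat\sigma_{jx}$ |
| Tie | $\ell^{-1/2}$ | $\hat\sigma_{jx}\mathbf 1\{\lvert\hat\theta_x\rvert\le\ell^{-1/4}\}$ |
| Support | $1/M$ | $\mathbf 1\{x\text{ appears in the pilot of }j\}$ |

Proposition 3.2 holds conditionally on the pilot, so a poor pilot never biases the marginals. Along a trajectory, SAGE leaves the logged transitions unchanged and determines $A_t$ without using the next behavior action. These are the properties used by the fixed-point and variance proofs in [5].

## 4 Theoretical Analysis

### 4.1 The Cost at a Given Kernel

**Theorem 4.1 (Lower bound at every kernel).** For every exact coupler, every kernel at which $\mathbb EN<\infty$, and every set $\mathcal Z$ of states,

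$$
\bigl(e+d(\mathcal Z)\bigr)\,(\mathbb EN+B)\ \ge\ \tfrac14\Sigma(\mathcal Z)^2 .
$$

In particular, $e\,(\mathbb EN+B)\ge\Sigma_0^2/4$ and $\Pr(X\ne Y)(\mathbb EN+B)\ge\Sigma^2/4$.

The coupler may be tuned to the kernel, and it need not retain a logged draw. A direct Cramér–Rao argument would charge the same calls once for each state. Our proof uses a second derivative to charge state $x$ only for runs that output $x$ (Appendix A.3).

**Theorem 4.2 (Matching upper bound).** The following hold at every kernel, with pilot calls included in $N$.

**(i)** With the noise design and $\delta:=3DMB/\sqrt\ell$,

$$
e\le\frac{\Sigma+\delta}{2h},\qquad \mathbb EN\le h(\Sigma+\delta)+12M\ell .
$$

**(ii)** With the tie design, $\ell=\lceil\sqrt h\rceil$, and $h\to\infty$, we have $e\to0$ and

$$
\tfrac14\Sigma_0^2\ \le\ \liminf e\,\mathbb EN\ \le\ \limsup e\,\mathbb EN\ \le\ \tfrac12\Sigma_0^2 .
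$$

If there are only two states, the limit is $\Sigma_0^2/4$. Hence the constant in Theorem 4.1 is sharp.

**Comparison with two-stream sampling.** Take two distinct states with $k$ equally likely actions each. Let every action be uniform on $B\ge2$ successors. At each state, let these supports partition the same set of $kB$ successors. The two partitions are arbitrary and unknown.

Here $\Sigma_0=2\sqrt{B-1}$, so SAGE achieves $\limsup e\,\mathbb EN\le2(B-1)$. A universally exact sampler that sees only the two mixture streams is an exact coupler for two sources, each uniform on $kB$ states. Theorem 4.1 forces it to satisfy

$$
e\,(\mathbb EN+kB)\ge kB-1 .
$$

As $e\to0$, SAGE therefore improves on every sampler in the model of [1] by a factor of at least $k/2$ on this example.

### 4.2 Whole Traces

Allowing error $\varepsilon/K$ at each of $K$ steps would lead to a cost of order $K^2B/\varepsilon$. The first inequality in (1) saves a factor of $K$. It makes each step's error proportional to its meeting probability, and the probabilities of first meeting sum to at most one.

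**Theorem 4.3 (Simulator cost of the trace).** Consider kernels with branching factor at most a known $B\ge2$. There is an absolute constant $c>0$ for which the following hold.

**(i) Upper bound.** Stepwise SAGE with the support design can be made $\varepsilon$-accurate with

$$
\mathbb EN\le K\Bigl(\frac{20B}{\varepsilon}+4|\mathcal A|^2(BK+11)\Bigr).
$$

Without a pilot, $K|\mathcal A|(12B/\varepsilon+22)$ expected calls suffice.

**(ii) Lower bound.** For $K\ge1$ and $\varepsilon\le1/800$, there are a policy pair and a finite family of two-action MDPs such that every $\varepsilon$-accurate procedure has

$$
\Pr\bigl(N>cKB/\varepsilon^2\bigr)>\varepsilon
$$

on some member of the family. Its expected cost there is at least $cKB/\varepsilon$.

**(iii) One step.** For any policy pair, $20BD^2/\varepsilon+M^2(B+11)$ expected calls suffice for $\varepsilon$-accuracy with $K=1$. If $\varepsilon\le D/800$ and there are more than $B$ states, then $cBD^2/\varepsilon$ expected calls are necessary in the worst case.

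The worst-case cost is thus $\Theta(KB/\varepsilon)$ when $\varepsilon\le1/800$ and either $|\mathcal A|$ is bounded or $\varepsilon\le1/(|\mathcal A|^2K)$. Part (ii) does not assume exact marginals. It shows that any method with a fixed budget, including coupling in a fitted model, needs $\Omega(KB/\varepsilon^2)$ calls.

### 4.3 Continuous States

**Proposition 4.4 (Optimality of the action-level coin).** Let the states lie in a Euclidean space, with finitely many actions. Suppose a coupler is exact for all Borel kernels. If every $P_j$ is nonatomic, then $\Pr(X\ne Y)\ge D$, even when $d=0$.

Maximally coupling the actions attains $D$, which is the mean keep probability of MINT's surrogate. Closing the gap $D-d$ in continuous control therefore requires structural assumptions, more than black-box access, or a tolerance in the definition of meeting.

## 5 Related Work

Han et al. [5] introduced the state-coupled trace, its surrogate, and the comparison $d\le D$. Standard algorithms for maximal and near-maximal coupling evaluate densities [4]. With samples alone, one can hide the given draw in an empirical batch and match two batches, which preserves marginals exactly [3, 6]. The first block of our trial uses this planting idea.

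The closest work is [1]. It formulates universally exact coupling from two sample streams with a retained first draw, under a mean budget and a hard cap. We claim no novelty for that formulation or for one-step, two-stream specializations of our bounds. Our results concern separately queryable actions, general policy pairs, and whole traces. The separation in Section 4.1 applies to its entire access model.

Exact simulation from unknown coins is the subject of Bernoulli factories [7], where random walks are an established tool [9]. For increments in $\{0,\pm1\}$ and integer $H$, our walk's ruin probability is the generalized Barker function of [2]. The time reversal in Lemma 3.1 is related to the duality between absorbing and reflecting barriers [12]. The noise design is Neyman allocation [10], applied separately to each successor. Theorem 4.1 combines the sequential Cramér–Rao argument [13] with a second-derivative identity of the kind used in [8].

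## 6 Conclusion

In a finite MDP, a simulator suffices to realize MINT's state coupling to any accuracy while keeping both marginals exact. The leading cost is governed by the noise of individual actions, and it is linear in the cap. We have not optimized the additive pilot terms, and the factor of two remains open beyond two states. The results concern simulation of the stopping rule and do not show that it learns faster than the surrogate.

## A Proofs

### A.1 Proof of Lemma 3.1

Fix $x$ and omit it from subscripts. Let $V_k:=\xi_1+\dots+\xi_k$ for independent block increments, with $V_0=0$.

**Starting point.** Calls to a source within a block are exchangeable. Hence, for bounded $f$,

$$
\sum_{j\in\mathcal J_+}w_jP_j(x)\,\mathbb E[f(\hat p,\hat q)\mid\text{the first call to $j$ returns }x]=\mathbb E[\hat p\,f(\hat p,\hat q)].
$$

The factor $\hat p$ cancels the density of $U$. The first value of $Z$ therefore has weighted density $\Pr(\xi>z)$ on $z>0$, and

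$$
a=\int_0^\infty\Pr(\xi>z)\,\Pr\bigl(z+V\text{ enters }[H,\infty)\text{ before }(-\infty,0]\bigr)\,dz. \tag{3}
$$

The negative trial has the same description with $-\xi$ in place of $\xi$. If $\xi=0$ almost surely, then $a=b=L^\pm=\theta=0$ and the lemma holds. The next two steps use only that $\xi$ is bounded and not almost surely zero. Such a walk leaves every bounded interval almost surely.

**Time reversal.** Let $\phi(z)$ be the probability that $z-V$ enters $(-\infty,0]$ before $[H,\infty)$. Then $\phi=1$ on $(-\infty,0]$, $\phi=0$ on $[H,\infty)$, and $\phi(z)=\mathbb E\phi(z-\xi)$ on $(0,H)$.

Let $o_k$ be the weighted density on $(0,\infty)$ of the $k$th value of $Z$. Almost everywhere,

$$
o_1(z)=\Pr(z-\xi\le0),\qquad o_{k+1}(z)=\mathbb E\bigl[o_k(z-\xi)\mathbf 1\{0<z-\xi<H\}\bigr].
$$

By induction, $o_k(z)$ is the probability that $z-V_i\in(0,H)$ for $1\le i<k$ and $z-V_k\le0$. Thus $\sum_ko_k(z)=\mathbb E\phi(z-\xi)$, which gives

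$$
L^+=\int_0^H\phi(z)\,dz,\qquad a=\int_H^\infty\mathbb E\phi(z-\xi)\,dz .
$$

For the negative trial, the role of $\phi(z)$ is played by $1-\phi(H-z)$. Therefore

$$
L^-=\int_0^H(1-\phi(z))\,dz,\qquad b=\int_{-\infty}^0\mathbb E[1-\phi(z-\xi)]\,dz .
$$

Adding $L^+$ and $L^-$ proves (ii).

**Two moments.** The function $\Delta(z):=\mathbb E\phi(z-\xi)-\phi(z)$ vanishes on $(0,H)$. On $[H,\infty)$ it is nonnegative with integral $a$. On $(-\infty,0]$ it is nonpositive with integral $-b$.

Write $\phi$ as $\mathbf 1_{(-\infty,0]}$ plus a function supported in $(0,H)$. For every real $t$, this gives

$$
\int[\phi(z-t)-\phi(z)]\,dz=t,\qquad \int z\,[\phi(z-t)-\phi(z)]\,dz=\frac{t^2}2+tL^+ .
$$

Substitute $t=\xi$ and average. The first identity gives $a-b=\mathbb E\xi=\theta$, proving (i). The second gives

$$
Ha\le\int z\Delta(z)\,dz=\tfrac12\mathbb E\xi^2\qquad\text{whenever }\mathbb E\xi=0. \tag{4}
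$$

**Comparison with a fair walk.** By symmetry assume $p\le q$, so that $e_x=a$. If $p=0$, then $a=0$. Otherwise let $\tilde\xi:=\hat p-(p/q)\hat q$. This variable has mean zero and satisfies $\tilde\xi\ge\xi$.

Both probabilities in (3) are nondecreasing under a pointwise increase of the increments. We may therefore apply (4) to $\tilde\xi$; the case $\tilde\xi\equiv0$ is immediate from (3). Since $\operatorname{Var}\hat p\le v^+/R$ and $\operatorname{Var}\hat q\le v^-/R$,

$$
a\le\frac{\operatorname{Var}\tilde\xi}{2H}\le\frac{v^++(p/q)^2v^-}{2h}.
$$

This implies (1).

For the exponential bound, note that $\sum_jw_j^2/n_j\le2/(R\zeta)$. Hoeffding's lemma gives

$$
\mathbb E\exp(\lambda\xi)\le\exp\Bigl(\lambda\theta+\frac{\lambda^2}{4R\zeta}\Bigr),
$$

and the right side equals one at $\lambda=4|\theta|R\zeta$. In (3), represent the first factor using $\xi_1\le1$ and the walk using $\xi_2,\xi_3,\dots$. Survival then implies $\sup_kV_k\ge H$. The supermartingale maximal inequality gives $a\le\exp(-\lambda H)=\exp(-4|\theta|\zeta h)$. ∎

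### A.2 Proof of Proposition 3.2

The pair $(j,x)$ reaches step 2 with probability $w_jP_j(x)\mathbf 1\{j\in\mathcal J_+\}$. Balance gives $a_x=(\theta_x)_++e_x$ and $b_x=(\theta_x)_-+e_x$. Hence

$$
\alpha:=\sum_xa_x=\sum_xb_x=d+\bar e .
$$

Step 3 is reached with probability $\alpha$, and each repetition succeeds with probability $\alpha/D$. The algorithm therefore halts almost surely, and

$$
\Gamma(x,y)=(g_x+p_x-a_x)\mathbf 1\{x=y\}+\frac{a_xb_y}{\alpha}, \tag{5}
$$

with the last term omitted if $\alpha=0$. The first marginal is $g+p$. The second is $g+p-a+b=g+q$. Also $\Pr(X\ne Y)\le\alpha$, so $e\le\bar e$.

The diagonal of $\Gamma^*$ exceeds that of $\Gamma$ by at most $\bar e$ in total. Off the diagonal, $\Gamma\ge(d/\alpha)\Gamma^*$ when $\alpha>0$. Thus $\mathrm{TV}(\Gamma,\Gamma^*)\le\bar e+d(1-d/\alpha)\le2\bar e$. If $\alpha=0$, the two couplings coincide.

A block for $x$ has size

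$$
m_x\le3M+R\sum_jw_j\eta_{jx}\le5M/\zeta .
$$

Step 2 costs at most $\sum_xm_x(p_x+L_x^+)$ in expectation. One repetition of step 3 costs $D^{-1}\sum_xm_x(q_x+L_x^-)$ in expectation. The unconditional expected number of repetitions is at most $D$. Wald's identity and Lemma 3.1(ii) give

$$
\mathbb EN\le1+\frac{10M}\zeta+H\sum_{x:\,p_x+q_x>0}m_x .
$$

The last sum has at most $MB$ terms. Substituting the first bound on $m_x$ proves (2). ∎

### A.3 Proof of Theorem 4.1

**Tilting one successor.** Fix $x$ and let $\mathcal J_x:=\{j:w_j\sigma_{jx}>0\}$. For $j\in\mathcal J_x$, define

$$
f_j(y):=\operatorname{sign}(\beta_j-\pi_j)\,\frac{\mathbf 1\{y=x\}-P_j(x)}{\sigma_{jx}},
$$

and set $f_j=0$ otherwise. Let $P_j^t(y):=P_j(y)\exp(tf_j(y)-\psi_j(t))$, where $\psi_j$ normalizes the law. For $j\in\mathcal J_x$, we have $\psi_j(t)=t^2/2+O(t^3)$ and

$$
P_j^t(x)=P_j(x)+t\operatorname{sign}(\beta_j-\pi_j)\sigma_{jx}+\frac{t^2}2\bigl(1-2P_j(x)\bigr)+O(t^3). \tag{6}
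$$

**Expansion of the stopped experiment.** Sum $f_j(y)$ over all calls $j$ and answers $y$ in a run, and call the result $G$. Let $\Psi_t$ be the corresponding sum of $\psi_j(t)$. Let $N'\le N$ count calls to $\mathcal J_x$.

The variable $G$ is the final value of a martingale with integrable predictable quadratic variation $N'$. Thus $\mathbb EG=0$ and $\mathbb EG^2=\mathbb EN'$. Also $\Psi_t/t^2\to N'/2$ almost surely and in $L^1$.

The likelihood ratio of a completed run is $\Lambda_t:=\exp(tG-\Psi_t)$. The tilt preserves supports, and the coupler halts under $P^t$, so $\mathbb E\Lambda_t=1$. The variables

$$
\frac{\Lambda_t-1-\log\Lambda_t}{t^2}
$$

are nonnegative and converge almost surely to $G^2/2$. Their means equal $\mathbb E\Psi_t/t^2$ and converge to $\mathbb EG^2/2$. Scheffé's lemma gives convergence in $L^1$. Consequently, every bounded function $F$ of the output satisfies

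$$
\mathbb E^tF=\mathbb EF+t\,\mathbb E[GF]+\frac{t^2}2\mathbb E[(G^2-N')F]+o(t^2). \tag{7}
$$

**Using both marginals.** Put $F_x^\pm:=\mathbf 1\{X=x\}\pm\mathbf 1\{Y=x\}$. Exactness says that $\mathbb E^tF_x^\pm=\sum_j(\beta_j\pm\pi_j)P_j^t(x)$. Comparing coefficients in (6) and (7) yields

$$
\mathbb E[GF_x^-]=\sum_jw_j\sigma_{jx},\qquad \mathbb E[G^2F_x^+]\le C_x:=\mathbb E[NF_x^+]+\sum_{j\in\mathcal J_x}(\beta_j+\pi_j).
$$

Since $|F_x^-|\le F_x^+$, Cauchy–Schwarz gives $\sum_jw_j\sigma_{jx}\le\sqrt{C_x\,\mathbb E|F_x^-|}$.

Each source belongs to at most $B$ of the sets $\mathcal J_x$, so $\sum_xC_x\le2\mathbb EN+2B$. The numbers $\mathbb E|F_x^-|-|\theta_x|$ are nonnegative and sum to $2e$. Hence $\sum_{x\in\mathcal Z}\mathbb E|F_x^-|\le2e+2d(\mathcal Z)$. Summing over $\mathcal Z$ and applying Cauchy–Schwarz again proves the theorem. ∎

### A.4 Proof of Theorem 4.2

**(i)** Fix $j,x$ with $\sigma:=\sigma_{jx}>0$, and write $\hat\sigma:=\hat\sigma_{jx}$. The map $z\mapsto z(1-z)$ is 1-Lipschitz on $[0,1]$. Therefore

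$$
\mathbb E(\hat\sigma-\sigma)^2\le\frac{\mathbb E(\hat\sigma^2-\sigma^2)^2}{\sigma^2}\le\frac1\ell=\zeta^2 .
$$

Together with Jensen's inequality, this gives $\sigma-\zeta\le\mathbb E\hat\sigma\le\sigma$. For $s:=\zeta+\hat\sigma$, it follows that $\mathbb Es\ge\sigma$ and $\mathbb E(s-\sigma)^2\le2\zeta^2$. Hence

$$
\mathbb E\frac{\sigma^2}{s}=2\sigma-\mathbb Es+\mathbb E\frac{(s-\sigma)^2}{s}\le\sigma+2\zeta. \tag{8}
$$

If $\sigma_{jx}=0$, then $\hat\sigma_{jx}=0$ and the pair contributes nothing to $v_x^\pm$. Averaging (1) over the pilot gives $e\le(\Sigma+4DB\zeta)/(2h)$, and $4DB\zeta\le\delta$ because $M\ge2$. Averaging (2) and adding the $M\ell$ pilot calls gives the cost bound.

**(ii)** If $\theta_x\ne0$, the law of large numbers gives $\mathbb E\eta_{jx}\to0$. The exponential bound in Lemma 3.1 gives $he_x\to0$ uniformly over pilots.

If $\theta_x=0$, then $\mathbb E\eta_{jx}\le\sigma_{jx}$. Since $\sum_jw_j^2\le2$, Hoeffding's inequality gives $\Pr(|\hat\theta_x|>\ell^{-1/4})\le2\exp(-\sqrt\ell)$. By (8),

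$$
\mathbb E\frac{\sigma_{jx}^2}{\zeta+\eta_{jx}}\le\sigma_{jx}+2\zeta+\frac{2\exp(-\sqrt\ell)}\zeta=\sigma_{jx}+o(1).
$$

Thus (1) and (2) give $\limsup he\le\Sigma_0/2$ and $\limsup\mathbb EN/h\le\Sigma_0$. Theorem 4.1 supplies the lower limit.

With two states, either both are tied or $\Sigma_0=0$. Suppose both are tied. They receive the same design, and their increments are negatives of each other in law. By (3) and balance, the four masses $a_x,b_x$ are equal for each pilot. Equation (5) then gives disagreement probability $\bar e/2$, which halves the upper limit. ∎

### A.5 Proof of Theorem 4.3

**Upper bounds.** Use the support design. Let $u_x^\pm$ be the sum of $w_jP_j(x)$ over sources $j\in\mathcal J_\pm$ whose pilot missed $x$. Then $v_x^+\le p_x+Mu_x^+$ and $v_x^-\le q_x+Mu_x^-$. By (1),

$$
e_x\le\frac{\min(p_x,q_x)}h+\frac{M(u_x^++u_x^-)}{2h}.
$$

We have $\sum_x\min(p_x,q_x)=D-d$, and $z(1-z)^\ell\le1/\ell$ on $[0,1]$. Together with (2), these give

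$$
\mathbb E\bar e\le\frac{D-d+DMB/\ell}{h},\qquad \mathbb EN\le5DBh+M\ell+11M^2. \tag{9}
$$

Taking $\ell=MB$ and $h=4D/\varepsilon$ proves the upper bound in (iii).

For (i), use a fresh pilot with $\ell=MBK$ at each step. The resulting pair chain is Markov. By (9) and Proposition 3.2, its transition law is within $2(1-d+1/K)/h$ of $\Gamma^*$.

Couple this chain with the reference chain until they first differ. Let $\mathbb E^*$ refer to the reference chain, and let $d_t$ be the value of $d$ at its time-$t$ pair. The probability of a difference within the trace is at most

$$
\frac2h\sum_{t=0}^{K-1}\mathbb E^*\Bigl[\mathbf 1\{T>t\}\Bigl(1-d_t+\frac1K\Bigr)\Bigr]\le\frac4h .
$$

Here we used $\mathbb E^*[\mathbf 1\{T>t\}(1-d_t)]=\Pr^*(T=t+1)$. Take $h=4/\varepsilon$ and apply (9) at each step.

Without a pilot, take $\zeta=1$ and $\eta=0$. Then $\bar e\le(1-d)/h$, and a step costs at most $11M+3MBh$. The same argument applies with $h=2/\varepsilon$.

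**A hard family.** For (ii), set $D=1$. Put

$$
m:=K(B-1),\qquad r:=\frac1{8m},\qquad \tau:=\frac{800\varepsilon}D\le1 .
$$

The MDP has two lanes $u_0,\dots,u_K$ and $v_0,\dots,v_K$, which share only the start $u_0=v_0$. Each layer $t<K$ has its own $B-1$ exit states. The behavior policy always takes action 1, and the target policy always takes action 2.

Kernels are indexed by $\omega\in\{0,1,2\}^m$. For $t<K$:

- Action 1 at $u_t$ leads to exit $i$ of layer $t$ with probability $r(1+\tau)^{\omega_i}$, and otherwise to $u_{t+1}$.
- Action 2 at $v_t$ leads to each exit of layer $t$ with probability $r$, and otherwise to $v_{t+1}$.

All other transitions are self-loops. For (iii), take $K=1$ and keep the given $D$. Assign the first of these two laws to every source in $\mathcal J_+$, and the second to all other sources.

Let $E_i$ be the event that the first exit in the output trace is $i$ and that $A_t=1$ on arrival there. These events are disjoint.

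Under the reference coupling, the target stays in its lane whenever the behavior does, because its residual law puts no mass on exits. The behavior stays in its lane up to any given layer with probability at least $1-4rm=1/2$. Hence the reference probability of $E_i$ is $Dr((1+\tau)^{\omega_i}-1)$ times a factor in $[1/2,1]$. For $\omega_i=0,1,2$ it is, respectively,

$$
0,\qquad\text{at least }50\varepsilon/m,\qquad\text{at most }300\varepsilon/m. \tag{10}
$$

**Three-point inequality.** Fix all coordinates except $\omega_i$, and write $P^0,P^1,P^2$ for the three resulting kernels. Every exit probability under $P^1$ is the geometric mean of its values under $P^0$ and $P^2$. The affected lane probabilities satisfy

$$
\rho_1\ge\tfrac12,\qquad\rho_0=\rho_1+r\tau,\qquad\rho_2=\rho_1-r\tau(1+\tau).
$$

Since $r\le1/8$,

$$
\frac{\rho_0\rho_2}{\rho_1^2}\ge1-2r\tau^2-8r^2\tau^2\ge1-3r\tau^2\ge\exp(-6r\tau^2).
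$$

Thus $P_j^1(y)^2\le\exp(6r\tau^2)P_j^0(y)P_j^2(y)$ for every source and answer. Set

$$
n:=\frac1{9r\tau^2}=\frac{mD^2}{720000\,\varepsilon^2}.
$$

The procedure's own choices contribute the same factor to a run's probability under every kernel. Since $\exp(2/3)<2$, each completed run with at most $n$ calls satisfies

$$
\Pr{}^1(\text{run})\le\sqrt{2\Pr{}^0(\text{run})\Pr{}^2(\text{run})}.
$$

For uniformly random $\omega$ and $k\in\{0,1,2\}$, define

$$
F_k:=\mathbb E_\omega\sum_{i:\,\omega_i=k}\Pr{}^\omega(E_i,\ N\le n).
$$

Sum the run inequality over runs in $E_i$, over $i$, and over the other coordinates of $\omega$. Cauchy–Schwarz gives $F_1^2\le2F_0F_2$.

Suppose that $\Pr^\omega(N>n)\le\varepsilon$ for every $\omega$. Apply $\varepsilon$-accuracy to the events $\bigcup_{i:\omega_i=k}E_i$ and use (10). This gives

$$
F_0\le\varepsilon,\qquad F_1\ge\tfrac{50}3\varepsilon-2\varepsilon,\qquad F_2\le101\varepsilon .
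$$

These bounds contradict $F_1^2\le2F_0F_2$, since $(44/3)^2>202$. Hence $\Pr^\omega(N>n)>\varepsilon$ for some $\omega$, and $\mathbb E^\omega N\ge n\varepsilon$. As $m\ge KB/2$, both lower bounds follow. ∎

### A.6 Proof of Proposition 4.4

Fix $n$ and $k$. For each source $j$ used by either policy, draw $k$ independent points from $P_j$, and replace $P_j$ by the uniform law on those points. There are at most $2|\mathcal A|$ such sources. Their new supports are almost surely disjoint, so the two new mixtures have TV distance $D$. Exactness gives $\Pr(X=Y)\le1-D$ for each such kernel.

Until a point's index is repeated, the answers from a replaced source are distributed, on averaging over the points, as independent draws from $P_j$. The probability of a repeat among the first $n$ answers of any replaced source is at most $2|\mathcal A|n^2/k$. Under the original kernel, therefore,

$$
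\Pr(X=Y,\ N\le n)\le1-D+\frac{2|\mathcal A|n^2}{k}.
$$

Let $k\to\infty$ and then $n\to\infty$. ∎
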